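# Learning Boolean Functions Incrementally: A Counterexample and a Short Proof for a Repaired Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang state that their CDNF++ algorithm learns any Boolean function with $O(m^2cd)$ incremental membership, $O(mc)$ incremental non-membership, and $O(cd)$ incremental equivalence queries. Here $m$ is the index of the last relevant variable, and $c$ and $d$ are the CNF and DNF sizes. We show that a legal teacher can force CDNF++ to violate all three bounds. We then prove the same bounds, in the same model, for a different algorithm. The proof is short and uses no earlier result. The core of the algorithm runs in polynomial time and meets the membership and equivalence bounds, with $O(m+cd)$ non-membership queries. To reach $O(mc)$ for every target, we add a halving procedure that is not computationally efficient.

## 1 Introduction

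An exact learning algorithm identifies an unknown target by questioning a teacher. For Boolean functions, the learner is usually told the variables beforehand. This is inconvenient in applications such as loop invariant generation, where variables stand for predicates that are discovered along the way. Chen and Wang [6] therefore introduced an incremental model. Its variables form an infinite sequence, and each query concerns a finite prefix of the sequence.

Let the target have CNF size $c$ and DNF size $d$, and let $x_m$ be its last relevant variable. The main theorem of [6] (Theorem 3 there) states that the CDNF++ algorithm infers the target with

$$O(m^2cd)\ \text{membership},\qquad O(mc)\ \text{non-membership},\qquad O(cd)\ \text{equivalence queries}. \tag{1}$$

As a statement about CDNF++, the theorem cannot be proved, because it is false. While the algorithm works on a prefix of the variables, a teacher can make it learn the existential projection of the target. The CNF size of that projection can be exponentially larger than $c$ (Theorem 1).

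The bounds (1) can nevertheless be attained, and the repair simplifies the analysis. CDNF++ stores valuations whose outcome may still depend on later variables, and revises them whenever a variable is added. We extend each valuation until its outcome is determined, and only then use it. No stored valuation or term is ever revised. The speculative supports of [6], their invariant, and the case analysis for extending them all disappear. One identity between sets of literals remains (Lemma 2), and the count of equivalence queries follows from it directly.

The repaired algorithm runs in polynomial time. It meets the first and third bounds of (1), and also the second when $d=O(m)$ (Theorem 2). Alternating it with the halving algorithm gives all of (1) for every target (Theorem 3). Like the statement in [6], this last result counts only queries. Its algorithm may use exponential time and exponentially large conjectures.

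The closest earlier work, besides [6], is Bshouty's CDNF algorithm for a fixed set of variables [5]. The form of our conjectures, the walk toward a negative example, and the counting of terms and clauses are his. Feldman and Shoham [7, Section 3] present his theory in terms of deleting literals, which is the view taken here. Conflicting valuations and their bit-by-bit extension come from [6]. The halving algorithm is classical [1, 2, 8], and doubling and alternation are folklore. Infinite sets of variables were studied in other learning models in [3, 4]. What we add is the counterexample, the repair, and its analysis. We know of no argument for (1) other than the one in [6], which also depends on the analysis in [5]. Everything we need is proved below.

Section 2 fixes notation and the learning model. Section 3 recalls CDNF++ and gives the counterexample. Section 4 proves (1) and can be read without Section 3. Section 5 concludes.

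## 2 Preliminary

Let $x_1,x_2,\ldots$ be Boolean variables and $\mathbf{x}_\ell=\{x_1,\ldots,x_\ell\}$. A *valuation* over $\mathbf{x}_\ell$ is a string in $\mathit{Val}_\ell=\{0,1\}^\ell$. A *total valuation* is an infinite binary string. It is a *completion* of each of its prefixes.

A *term* is a conjunction, and a *clause* a disjunction, of literals on distinct variables. We identify a term or clause with its set of literals, and a valuation with the set of literals it makes true. Thus $v$ satisfies a term $T$ when $T\subseteq v$, and a clause $C$ when $C\cap v\neq\emptyset$. For a finite valuation $v$, the set difference $v\setminus a$ is the term consisting of the literals of $v$ that $a$ does not satisfy. For $p\in v$, we write $v^p$ for $v$ with the literal $p$ negated.

Throughout, $f$ is the target and $m$ is the least number such that $f$ is a function over $\mathbf{x}_m$. Fix a CNF formula for $f$ with the least number $c=|f|_{\mathrm{CNF}}$ of clauses, and a DNF formula with the least number $d=|f|_{\mathrm{DNF}}$ of terms. We call these the *clauses of $f$* and the *terms of $f$*. Constant targets can be recognized with two equivalence queries, so we assume that $f$ is not constant. Hence $m,c,d\geq1$. The learner knows none of these numbers.

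The *incremental teacher* of [6] answers three kinds of queries, for any $\ell\geq 1$.

- *Membership.* For $v\in\mathit{Val}_\ell$, $\mathit{MEM}_\ell(v)$ is *YES* if some completion of $v$ satisfies $f$, and *NO* otherwise.
- *Non-membership.* For $v\in\mathit{Val}_\ell$, $\overline{\mathit{MEM}}_\ell(v)$ is *YES* if some completion of $v$ falsifies $f$, and *NO* otherwise.
- *Equivalence.* For a Boolean formula $G$ over $\mathbf{x}_\ell$, $\mathit{EQ}_\ell(G)$ is *YES* if $G$ represents $f$. Otherwise the teacher chooses any total valuation on which $G$ and $f$ differ, and returns its prefix of length $\ell$ as a *counterexample*.

We write $Q\to A$ when query $Q$ has answer $A$. A valuation $v\in\mathit{Val}_\ell$ is *conflicting* if it has both a satisfying and a falsifying completion. This can happen only when $\ell<m$.

## 3 The CDNF++ Algorithm

In our notation, CDNF++ [6, Algorithm 6] works as follows. It keeps a number $\ell$ and pairs $(a_1,R_1),\ldots,(a_t,R_t)$ with $a_i\in\mathit{Val}_\ell$ and $R_i\subseteq\mathit{Val}_\ell$. Initially $\ell=1$ and $t=0$. It repeatedly asks $\mathit{EQ}_\ell(H_1\wedge\cdots\wedge H_t)$, where $H_i=\bigvee_{r\in R_i}(r\setminus a_i)$.

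If the counterexample $v$ satisfies every $H_i$, the pair $(v,\emptyset)$ is appended. Otherwise, for each $H_i$ that $v$ falsifies, the algorithm *walks* from $v$ toward $a_i$. That is, it changes one bit at a time to its value in $a_i$, keeping only changes for which $\mathit{MEM}_\ell$ answers *YES*, until no such change is possible. Let $r$ be the result.

- If $r\neq a_i$, then $r$ is added to $R_i$.
- If $r=a_i$, all stored valuations are extended by one bit, $\ell$ is incremented, and the next equivalence query is asked. Each $a_j$ costs one non-membership query: it becomes $a_j0$ if $\overline{\mathit{MEM}}_{\ell+1}(a_j0)\to\mathit{YES}$, and $a_j1$ otherwise.

The proof in [6] relies on $t\leq c$. However, a walk can end at a conflicting valuation other than $a_i$, and the algorithm does not notice. A teacher can exploit this.

**Theorem 1.** *For every $n=2^s$ with $s\geq1$, there are a target with $m=2n+s$ and $c,d\leq2n$, and an incremental teacher for it, such that CDNF++ asks at least $2^n$ queries of each kind before it infers the target.*

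*Proof.* Let the $s$ variables after $x_{2n}$ encode an index $k\in\{1,\ldots,n\}$, and let $f=x_k\oplus x_{n+k}$. Two terms, or two clauses, suffice for each value of $k$. Hence $c,d\leq 2n$. Call $u\in\mathit{Val}_{2n}$ *diagonal* if its two halves are equal. Then $u$ has a satisfying completion exactly when it is not diagonal.

For $\ell<2n$, the valuation $0^\ell$ is conflicting. Its all-zero completion falsifies $f$, and a completion with $k=n$, $x_n=0$, and $x_{2n}=1$ satisfies $f$. The teacher may therefore answer every equivalence query with $0^\ell$ while $\ell<2n$. The first answer creates the pair $(0,\emptyset)$. Each later answer equals $a_1$ and causes an extension. The algorithm thus reaches $\ell=2n$ with the single pair $(0^{2n},\emptyset)$.

The teacher now uses the following rules for as long as one applies.

1. If the conjecture is false on a non-diagonal valuation, return that valuation.
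2. Otherwise, return a diagonal valuation $u\notin\{a_1,\ldots,a_t\}$.

All $a_i$ remain diagonal, and all walks stay off the diagonal. So $r=a_i$ never occurs, and $\ell$ remains $2n$.

Answers under rule 1 are clearly legal. For rule 2, we check that $u$ satisfies each $H_i$. Choose $p\in u\setminus a_i$. Making $p$ true in $a_i$ gives a non-diagonal valuation, which satisfies some term of $H_i$ because rule 1 does not apply. That term is disjoint from $a_i$, so it is contained in $\{p\}\subseteq u$. Hence $u$ is a legal counterexample, and it creates a new pair.

An answer under rule 1 strictly enlarges the set of valuations satisfying the conjecture, so only finitely many such answers occur in a row. Hence all $2^n$ diagonal valuations become $a_i$'s, which takes at least $2^n$ equivalence queries. Each pair starts with $H_i=\mathsf{false}$, so it causes a walk with at least one membership query. Finally, $f$ is not a function over $\mathbf{x}_{2n}$. The algorithm must therefore increment $\ell$ before it succeeds, and this costs at least $2^n$ non-membership queries. □

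For these targets, every bound in (1) is $O(n^4)$. So all three fail for CDNF++.

## 4 Incremental Learning without Revision

We first give an algorithm that uses a valuation only after its outcome is determined (Section 4.1). We then limit its non-membership queries (Section 4.2).

### 4.1 The Repaired Algorithm

Algorithm 1 keeps a number $\ell$, total valuations $a_1,\ldots,a_t$, and DNF formulae $H_1,\ldots,H_t$ over $\mathbf{x}_\ell$. Each $a_i$ ends in zeros and is stored as a finite string. For $Q\in\{\mathit{MEM},\overline{\mathit{MEM}}\}$, the step $\mathit{extend}(Q)$ acts on the current valuation $v\in\mathit{Val}_\ell$ by

$$v\leftarrow\begin{cases}v0&\text{if }Q_{\ell+1}(v0)\to\mathit{YES},\\ v1&\text{otherwise,}\end{cases}\qquad\quad \ell\leftarrow\ell+1 .$$

Every completion of $v$ completes $v0$ or $v1$. Hence this step preserves the property $Q_\ell(v)\to\mathit{YES}$. In the listing, `NMEM` stands for $\overline{\mathit{MEM}}$, and the empty conjunction is $\mathsf{true}$.

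```
 1  ℓ ← 1;  t ← 0
 2  while EQ_ℓ(H_1 ∧ … ∧ H_t) returns a counterexample v do
 3      if v satisfies every H_i then                    // negative round
 4          while MEM_ℓ(v) → YES do extend(NMEM)
 5          t ← t + 1;  a_t ← v000…;  H_t ← false
 6      else                                             // positive round
 7          choose i such that v falsifies H_i
 8          loop
 9              if MEM_ℓ(v^p) → YES for some p ∈ v \ a_i then v ← v^p
10              else if NMEM_ℓ(v) → YES then extend(MEM)
11              else exit loop
12          H_i ← H_i ∨ (v \ a_i)
13  return H_1 ∧ … ∧ H_t
```

**Algorithm 1:** The Repaired Algorithm

*Example.* Let $f=x_1\wedge x_3$. The counterexample $0$ to $\mathit{EQ}_1(\mathsf{true})$ gives $a_1=000\ldots$. The next counterexample is $1$. CDNF++ would now store the term $x_1$. Algorithm 1 instead extends $1$ to $10$ and then to $101$, and stores $x_1\wedge x_3$.

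A *round* is one execution of lines 3–12. We begin with the cost of rounds.

**Lemma 1.** *Every round terminates and asks at most $2m^2$ membership queries. The first $k$ rounds together ask at most $k+m-1$ non-membership queries.*

*Proof.* Since $v$ starts as a counterexample, it has a falsifying completion in a negative round and a satisfying completion in a positive round. Every change to $v$ preserves this. By the tests in lines 4 and 10, only conflicting valuations are extended. So $\ell\leq m$ always, and the whole run contains at most $m-1$ extensions.

A negative round thus asks at most $m$ membership queries. In a positive round, line 9 flips each variable at most once, since the variable then agrees with $a_i$. The loop therefore makes at most $m+(m-1)+1=2m$ passes. Each pass asks at most $\ell$ membership queries in line 9, and one more only if it extends $v$, in which case $\ell<m$. This is at most $m$ per pass.

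Every non-membership query either accompanies an extension, one query for each, or ends a positive round. □

The next lemma identifies the terms added in line 12. Its hypothesis is exactly the exit condition of the loop.

**Lemma 2.** *Let $a$ be a total valuation and $v\in\mathit{Val}_\ell$. Suppose that $\overline{\mathit{MEM}}_\ell(v)\to\mathit{NO}$, and that $\mathit{MEM}_\ell(v^p)\to\mathit{NO}$ for every $p\in v\setminus a$. Then $v\setminus a=T\setminus a$ for some term $T$ of $f$.*

*Proof.* Complete $v$ to $w$ with the bits of $a$. Every completion of $v$ satisfies $f$, so $T\subseteq w$ for some term $T$ of $f$. Hence $T\setminus a\subseteq w\setminus a=v\setminus a$. If some $p\in v\setminus a$ were not in $T$, then $w^p$ would be a completion of $v^p$ satisfying $T$, contrary to the hypothesis. □

Both kinds of rounds can now be counted.

**Lemma 3.** *Algorithm 1 has at most $c$ negative rounds and at most $cd$ positive rounds.*

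*Proof.* By Lemma 2, every term of $H_i$ has the form $T\setminus a_i$ for a term $T$ of $f$.

By the exit condition of line 4, each $a_i$ falsifies $f$, and hence falsifies some clause $C_i$ of $f$. Let $i<j$. The counterexample that produced $a_j$ satisfied $H_i$, so $T\setminus a_i\subseteq a_j$ for some term $T$ of $f$. Now $T$ and $C_i$ share a literal $p$, for otherwise one valuation could satisfy $T$ and falsify $C_i$. Since $a_i$ falsifies $C_i$, we have $p\in T\setminus a_i\subseteq a_j$. Thus $a_j$ satisfies $C_i$, and $C_j\neq C_i$. It follows that $t\leq c$.

It remains to see that line 12 always adds a new term, for then each $H_i$ is updated at most $d$ times. Let $u$ be the counterexample at the start of the round. Bits are flipped only toward $a_i$, so every literal of the final $v\setminus a_i$ whose variable is assigned by $u$ belongs to $u$. An old term of $H_i$ uses only such variables. If $v\setminus a_i$ were an old term, $u$ would therefore satisfy $H_i$, contrary to line 7. □

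**Theorem 2.** *With any incremental teacher, Algorithm 1 infers $f$ with $O(m^2cd)$ membership, $O(m+cd)$ non-membership, and $O(cd)$ equivalence queries. Its running time is polynomial in $m$, $c$, and $d$.*

*Proof.* There are at most $c+cd\leq2cd$ rounds by Lemma 3, and Lemma 1 bounds their cost. There is one equivalence query per round, and a last one that is answered *YES*. Each conjecture contains at most $cd$ terms of at most $m$ literals, so the work between queries is polynomial. □

### 4.2 Fewer Non-membership Queries

Theorem 2 already gives (1) when $d=O(m)$. For other targets, Lemma 1 shows that it is enough to finish within $O(mc)$ rounds. The halving algorithm guarantees this.

Let $K_b$ be the set of functions represented by a conjunction of $k$ clauses over $\mathbf{x}_n$, for some $n,k\geq1$ with $nk\leq b$. All of them are functions over $\mathbf{x}_b$. There are $3^n$ clauses over $\mathbf{x}_n$, so $|K_b|\leq b^23^b<8^b$.

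```
1  for b = 1, 2, 4, 8, … do
2      V ← K_b
3      while V ≠ ∅ do
4          G ← a formula over x_1, …, x_b for the majority vote of V (ties give 1)
5          if EQ_b(G) → YES then return G
6          let u be the counterexample;  V ← { g ∈ V : g(u) ≠ G(u) }
```

**Algorithm 2:** Halving

**Lemma 4.** *Algorithm 2 infers $f$ with at most $12mc$ equivalence queries and no other queries.*

*Proof.* Line 6 removes at least half of $V$, so stage $b$ asks at most $3b$ queries. Let $B<2mc$ be the least power of two with $B\geq mc$. Then $f\in K_B$. Since $B\geq m$, every counterexample $u$ in stage $B$ satisfies $f(u)\neq G(u)$, and $f$ is never removed. So stage $B$, if it is reached, ends with *YES*. The total is at most $3(1+2+4+\cdots+B)<12mc$. □

Running the two algorithms side by side gives all three bounds.

**Theorem 3.** *There is a deterministic algorithm that, with any incremental teacher and without knowing $m$, $c$, or $d$, infers every non-constant target $f$ with at most $4m^2cd$ membership, $13mc$ non-membership, and $4cd+1$ equivalence queries. No polynomial bound is claimed on its running time or on the size of its conjectures.*

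*Proof.* Alternate between one equivalence query of Algorithm 1, together with the round that follows it, and one query of Algorithm 2. The two algorithms keep separate states. Stop as soon as an equivalence query is answered *YES*, and output its conjecture.

Let $k$ be the number of rounds executed. Then $k\leq2cd$ by Lemma 3, and $k\leq12mc$ by Lemma 4. There are at most $2k+1\leq4cd+1$ equivalence queries. By Lemma 1, there are at most $2m^2k\leq4m^2cd$ membership queries and at most $k+m-1\leq13mc$ non-membership queries. □

## 5 Conclusion

The worst-case query bounds stated by Chen and Wang are attainable in their model, but not by CDNF++. Our counterexample uses an adversarial teacher and does not bear on their experiments. Once each valuation is extended until its outcome is determined, every stored term is a term of the target with some literals deleted, and Bshouty's counting applies directly.

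Halving is used only to replace $O(m+cd)$ non-membership queries by $O(mc)$. We do not know whether a deterministic polynomial-time algorithm attains all three bounds of (1) for every target.

## References

1. Angluin, D.: Queries and concept learning. Machine Learning **2**(4) (1988) 319–342
2. Barzdin, J.M., Freivald, R.V.: On the prediction of general recursive functions. Soviet Mathematics Doklady **13** (1972) 1224–1228
3. Blum, A.: Learning Boolean functions in an infinite attribute space. Machine Learning **9** (1992) 373–386
4. Blum, A., Hellerstein, L., Littlestone, N.: Learning in the presence of finitely or infinitely many irrelevant attributes. In: COLT (1991)
5. Bshouty, N.H.: Exact learning Boolean functions via the monotone theory. Information and Computation **123**(1) (1995) 146–153
6. Chen, Y.F., Wang, B.Y.: Learning Boolean functions incrementally. Technical Report TR-IIS-11-006, Institute of Information Science, Academia Sinica (2011). A conference version appeared in CAV 2012; all statements and numbers cited here are those of the report.
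7. Feldman, Y.M.Y., Shoham, S.: Invariant inference with provable complexity from the monotone theory. arXiv:2208.07451 (2022)
8. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning **2**(4) (1988) 285–318
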